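# A short proof of the finite-budget variance bound for adaptive importance sampling with control variates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Importance sampling; Control variates; Stochastic approximation; Constant learning rates; Variance reduction

**Abstract.** We give a short, self-contained proof of Kawai's finite-budget theorem for adaptive importance sampling with control variates. One descent inequality for projected stochastic approximation serves both parameter searches, and the interaction between the searches is bounded by the error of the importance sampling parameter alone. We assume a convex importance sampling objective, a Lipschitz bypass transform, compact convex search domains and bounded second moments of the stochastic gradients. For a budget $n$, the error term then has order $\sqrt{\ln(n)/n}$ without control variates and, under strong convexity, order $\sqrt[4]{\ln(n)/n}$ with them. Two clauses of the published statement fail when read literally. We give counterexamples and prove the corrected clauses. If the pilot run takes a vanishing fraction of the budget, the argument also shows that the scaled variance converges to its target without strong convexity.

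## 1. Introduction

An adaptive Monte Carlo method tunes its variance reduction parameters on the same samples that it averages [1,7]. When the tuning is done by stochastic approximation and the number of samples is fixed beforehand, one needs to know how much variance is lost to the tuning. Bounds for importance sampling alone are due to Ryu and Boyd [10] for decreasing learning rates, and to Kawai [5] for constant ones. Kawai [6, Theorem 4.1] then treated importance sampling and control variates together. A batched version of adaptive variance reduction is studied in [11], and other ways of combining the two techniques appear in [2,8]. Those works concern different algorithms.

Our purpose is to simplify the proof of [6, Theorem 4.1]. The quantity to be estimated is

$$\mu:=\int_{(0,1)^d}\Psi(u)\,du,$$

and one sample has second moment $F(\theta,\xi)=V(\theta)+W(\theta,\xi)$. Here $\theta$ is the importance sampling parameter and $\xi$ is the control variates parameter. The difficulty is that $F$ need not be jointly convex. However, its excess over the target point $(\theta^*,\xi^*)$ is

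$$F(\theta,\xi)-F(\theta^*,\xi^*)=\big(V(\theta)-V(\theta^*)\big)+\tfrac1{12}\|\xi-\xi^*\|^2+\langle\xi,w(\theta)\rangle, \tag{1.1}$$

where $w$ is Lipschitz and vanishes at $\theta^*$. The first two terms are convex, and one lemma bounds both. The last term is at most a constant times $\|\theta-\theta^*\|$, because $\xi$ stays in a compact set. The same is true of the bias that $\theta$ induces in the search for $\xi$. Hence no convergence of the $\xi$-iterates is needed to control the interaction. Table 1 lists the resulting savings.

**Table 1.** The two proofs compared.

| Step | Proof in [6] | Present proof |
|---|---|---|
| Search for $\theta$ | Two estimates imported from [5] | Lemma A.1 |
| Search for $\xi$ | A separate descent argument | Lemma A.1 |
| Residual $\Upsilon_c$ | Mean-square bounds for both searches, then a quadratic inequality in $\Upsilon_c$ itself | The Lipschitz bound (A.6) |
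| Residual $\Upsilon_d$ | A further Cauchy–Schwarz estimate | The same bound (A.6) |

The ingredients are not new. The descent inequality is the classical one for projected gradient methods [9,12], and it was combined with the martingale variance formula in [5,10]. The residuals $\Upsilon_c,\Upsilon_d$ and the Lipschitz estimate for $w$ come from [6]. Treating one recursion as a perturbation of another is familiar from misspecified stochastic optimization [3]. Our contribution is the shorter route through these ingredients, and we use no result of those papers without proof.

Two clauses of [6, Theorem 4.1 (i)] cannot be proved as printed.

- The variance inequality is asserted for all learning rates and budgets. It can fail when a learning rate is large and at most twelve samples follow the pilot run. We prove it for all rates and budgets with an explicit extra term, which is zero outside that situation.
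- The recommended rates are said to minimize the whole bound. This is true when the two residuals are held fixed, as they are in [6], but the residuals depend on the rates. Under strong convexity we also give a bound that these rates minimize without such a convention.

Sections 2 and 3 set up the problem and the algorithm, and Section 4 states the results. The proofs are in Appendix A and the counterexamples in Appendix B.

## 2. Problem formulation

Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)^d$. Let $\mathscr F_k$ be generated by $U_1,\dots,U_k$ and the null sets, and write $\mathbb E_k$ for the conditional expectation given $\mathscr F_k$. Since $\mathscr F_0$ is trivial, we drop the subscript $0$ used in [6]. We write $\mathbb 1_d$ for the vector of ones, $\Pi_C$ for the projection onto a compact convex set $C$, and

$$h_m:=\sum_{k=1}^m k^{-1},\qquad h_0:=0.$$

The integrand $\Psi$ is square integrable and not almost everywhere zero.

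### 2.1. Bypass transform

We work in the framework of [4,6]. Fix a parameter set $\Theta_0\subseteq\mathbb R^d$, a point $\theta_0\in\Theta_0$, and families $g(\cdot;\theta)$ and $G(\cdot;\theta)$ indexed by $\theta\in\Theta_0$. Put

$$f(z):=\Psi(G(z;\theta_0))\,g(z;\theta_0).$$

The following are the standing conditions of [6] that we need.

**Assumption 2.1.**

**(a)** The $g(\cdot;\theta)$ are positive probability densities on a common open set $\mathscr D\subseteq\mathbb R^d$. The map $G(\cdot;\theta):\mathscr D\to(0,1)^d$ is invertible, and $G^{-1}(U;\theta)$ has density $g(\cdot;\theta)$.

**(b)** There is $c\ge0$ such that $\|G(z;\theta)-G(z;\theta')\|\le c\|\theta-\theta'\|$ for all $\theta,\theta'$ and almost every $z$.

**(c)** There is an open set $\Theta_2\subseteq\Theta_0$, each point of which has a neighborhood with two properties. For almost every $z$, the function $1/g(z;\cdot)$ is continuously differentiable and strictly convex there. Moreover, $f(z)^2/g(z;\cdot)$ and its gradient are dominated there by an integrable function of $z$.

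### 2.2. Combined importance sampling and control variates

With $z_\theta:=G^{-1}(u;\theta)$ and an auxiliary parameter $\lambda\in\Theta_0$, define

$$R(u;\theta,\xi):=\frac{f(z_\theta)}{g(z_\theta;\theta)}+\langle\xi,u-\mathbb 1_d/2\rangle,\qquad N(u;\theta,\lambda):=\frac{f(z_\lambda)^2}{g(z_\lambda;\theta)\,g(z_\lambda;\lambda)},$$

$$S(u;\theta,\xi,\lambda):=2\frac{f(z_\lambda)}{g(z_\lambda;\lambda)}\big\langle\xi,G(z_\lambda;\theta)-\mathbb 1_d/2\big\rangle+\tfrac1{12}\|\xi\|^2.$$

The corresponding deterministic functions are

$$V(\theta):=\int_{\mathscr D}\frac{f(z)^2}{g(z;\theta)}\,dz,\qquad W_0(\theta):=\int_{\mathscr D}f(z)\big(G(z;\theta)-\mathbb 1_d/2\big)\,dz,$$

$$W(\theta,\xi):=2\langle\xi,W_0(\theta)\rangle+\tfrac1{12}\|\xi\|^2,\qquad F(\theta,\xi):=V(\theta)+W(\theta,\xi).$$

By (c), $V$ is continuously differentiable under the integral sign and strictly convex on convex subsets of $\Theta_2$. By (a), and because $U$ has covariance $\mathbb I_d/12$, we have for $\theta\in\Theta_2$

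$$\mathbb E\,R(U;\theta,\xi)=\mu,\qquad \mathbb E\,R(U;\theta,\xi)^2=F(\theta,\xi), \tag{2.1}$$

$$\mathbb E\,\nabla_\theta N(U;\theta,\lambda)=\nabla V(\theta),\qquad \mathbb E\,\nabla_\xi S(U;\theta,\xi,\lambda)=\nabla_\xi W(\theta,\xi). \tag{2.2}$$

### 2.3. Target parameters

Let $\theta^*$ minimize $V$ on $\Theta_2$, and let $\xi^*:=-12W_0(\theta^*)$, which minimizes $W(\theta^*,\cdot)$. Put

$$F^*:=F(\theta^*,\xi^*),\qquad w(\theta):=2\big(W_0(\theta)-W_0(\theta^*)\big).$$

Completing the square in $\xi$ gives (1.1). Differentiation and Assumption 2.1 (b) give, respectively,

$$\nabla_\xi W(\theta,\xi)=\tfrac16(\xi-\xi^*)+w(\theta),\qquad \|w(\theta)\|\le c_0\|\theta-\theta^*\|, \tag{2.3}$$

where $c_0:=2c\,\mathbb E|\Psi(U)|$.

## 3. Algorithm

### 3.1. Stochastic approximation

Let $\mathscr T_k\subset\Theta_2$ and $\mathscr X_k\subset\mathbb R^d$, $k\ge0$, be non-increasing sequences of compact convex sets, each with more than one point. They contain $\theta^*$ and $\xi^*$, respectively. The initial points are $\theta_0\in\mathscr T_0$ and $\xi_0:=0\in\mathscr X_0$.

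Let $n$ be the budget, and let the pilot run end at a stopping time $\tau_n\le n$. Let $(\lambda_k)$ be an adapted sequence of auxiliary parameters. Both $\tau_n$ and $(\lambda_k)$ are given independently of the choice of learning rates. Put $\lambda^\star:=\lambda_{\tau_n}$ and $M:=n-\tau_n$.

With learning rates $\gamma,\epsilon>0$, the two searches are

$$\theta_{l+1}:=\Pi_{\mathscr T_{l+1}}\big[\theta_l-\gamma\nabla_\theta N(U_{l+1};\theta_l,\lambda_{l\wedge\tau_n})\big],$$

$$\xi_{l+1}:=\Pi_{\mathscr X_{l+1}}\big[\xi_l-\epsilon\nabla_\xi S(U_{l+1};\theta_l,\xi_l,\lambda_{l\wedge\tau_n})\big].$$

For $1\le k\le M$, let $(\bar\theta_k,\bar\xi_k)$ be the mean of $(\theta_l,\xi_l)$ over $\tau_n\le l<\tau_n+k$. The estimator is

$$\mu(n):=\frac1n\left[\sum_{k=1}^{\tau_n}R(U_k;\theta_0,0)+\sum_{k=1}^{M}R(U_{\tau_n+k};\bar\theta_k,\bar\xi_k)\right].$$

### 3.2. Theoretical variance of empirical mean

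The parameters used with $U_k$ are $\mathscr F_{k-1}$-measurable. By (2.1), the centered summands of $\mu(n)$ are therefore square integrable martingale differences. They are orthogonal, so

$$n\operatorname{Var}(\mu(n))=F^*-\mu^2+\big(V(\theta_0)-F^*\big)\frac{\mathbb E[\tau_n]}n+\mathscr E, \tag{3.1}$$

where

$$\mathscr E:=\frac1n\,\mathbb E\sum_{k=1}^M\big(F(\bar\theta_k,\bar\xi_k)-F^*\big).$$

To bound $\mathscr E$, we use one averaging operator on random sequences $(y_l)$:

$$\mathscr A[y_l]:=\frac1n\,\mathbb E\sum_{k=1}^M\frac1k\sum_{l=\tau_n}^{\tau_n+k-1}y_l.$$

It is integration against a positive measure of total mass at most one.

## 4. Convergence analysis

Let $\alpha_k$ be the largest $\alpha\ge0$ such that

$$V(\theta)-V(\theta^*)+\frac\alpha2\|\theta-\theta^*\|^2\le\langle\nabla V(\theta),\theta-\theta^*\rangle\qquad\text{for all }\theta\in\mathscr T_k. \tag{4.1}$$

Put $D_a:=\operatorname{diam}(\mathscr T_{\tau_n})$, $D_b:=\operatorname{diam}(\mathscr X_{\tau_n})$, and

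$$L^2:=\sup_{\theta\in\mathscr T_{\tau_n}}\int\|\nabla_\theta N(u;\theta,\lambda^\star)\|^2du,\qquad J^2:=\sup_{(\theta,\xi)\in\mathscr T_{\tau_n}\times\mathscr X_{\tau_n}}\int\|\nabla_\xi S(u;\theta,\xi,\lambda^\star)\|^2du.$$

The learning rates of [6] are

$$\gamma(n):=\sqrt{A_a/B_a},\qquad \epsilon(n):=\sqrt{A_b/B_b}, \tag{4.2}$$

where

$$A_a:=\mathbb E[D_a^2h_M],\quad B_a:=\mathbb E[L^2M],\quad A_b:=\mathbb E[D_b^2h_M],\quad B_b:=\mathbb E[J^2M].$$

We assume these four numbers positive and finite, as (4.2) requires. Set

$$\Gamma_a:=\frac1{2n}\Big(\frac{A_a}\gamma+\gamma B_a\Big),\qquad \Gamma_b:=\frac1{2n}\Big(\frac{A_b}\epsilon+\epsilon B_b\Big).$$

The error term of [6, (4.2)] is $\Upsilon:=\Upsilon_a+\Upsilon_b+\Upsilon_c+\Upsilon_d$, with

$$\Upsilon_a:=\Gamma_a-\frac{\mathbb E[\alpha_{\tau_n}D_a^2h_M]}{2n},\qquad \Upsilon_b:=\Gamma_b-\frac{A_b}{12n},$$

$$\Upsilon_c:=\mathscr A\big[\langle\xi^*-\xi_l,w(\theta_l)\rangle\big],\qquad \Upsilon_d:=\frac1n\,\mathbb E\sum_{k=1}^M\langle\bar\xi_k,w(\bar\theta_k)\rangle.$$

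The correction for large rates and short runs is $\Delta:=\Delta_a+\Delta_b$, with

$$\Delta_a:=\frac1{2n}\mathbb E\Big[\big(\alpha_{\tau_n}-\tfrac1\gamma\big)^+D_a^2\big(h_M-\tfrac M4\big)^+\Big],\qquad \Delta_b:=\frac1{2n}\mathbb E\Big[\big(\tfrac16-\tfrac1\epsilon\big)^+D_b^2\big(h_M-\tfrac M4\big)^+\Big].$$

We have $h_m<m/4$ for $m\ge13$. Thus **$\Delta=0$ for all learning rates if $n-\tau_n\ge13$ almost surely.** Also, $\Delta=0$ for every budget if $\epsilon\le6$ and $\alpha_{\tau_n}\gamma\le1$ almost surely.

**Theorem 4.1.** *Assume the setting of Sections 2 and 3, with $A_a,B_a,A_b,B_b\in(0,\infty)$.*

**(i)** *For every $n$ and all $\gamma,\epsilon>0$,*

$$n\operatorname{Var}(\mu(n))\le F^*-\mu^2+\big(V(\theta_0)-F^*\big)\frac{\mathbb E[\tau_n]}n+\Upsilon+\Delta. \tag{4.3}$$

*The pair (4.2) is the unique minimizer of $\Upsilon_a+\Upsilon_b$, that is, of $\Upsilon$ with $\Upsilon_c$ and $\Upsilon_d$ held fixed.*

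**(ii)** *Without control variates ($\xi_l\equiv0$), inequality (4.3) holds with $V(\theta^*)$ in place of $F^*$ and $\Upsilon_a+\Delta_a$ in place of $\Upsilon+\Delta$. The unique minimizer of $\Upsilon_a$ is $\gamma(n)$. If $B_a=\mathscr O(n)$, then at $\gamma=\gamma(n)$*

$$|\Upsilon_a|+\Delta_a=\mathscr O\big(\sqrt{\ln(n)/n}\big).$$

**(iii)** *With control variates, suppose that $\liminf_k\alpha_k>0$. Then there is a constant $C$, independent of $n$, $\gamma$ and $\epsilon$, such that*

$$|\Upsilon|+\Delta\le\Gamma_a+\Gamma_b+C\sqrt{\Gamma_a+h_n/n}. \tag{4.4}$$

*The pair (4.2) is the unique minimizer of the right-hand side. If $B_a+B_b=\mathscr O(n)$, then at that pair*

$$|\Upsilon|+\Delta=\mathscr O\big(\sqrt[4]{\ln(n)/n}\big).$$

The condition $B_a+B_b=\mathscr O(n)$ holds whenever $L$ and $J$ are bounded uniformly in $n$. It is used tacitly in [6], where the rates are read off from (A.7) and (A.8) of that paper. The hypothesis $\tau_n=o_{\mathbb P}(n)$ of [6] is not needed for these rates. It serves only to make the pilot term in (4.3) vanish.

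After the proof of Theorem 4.1 in [6], it is conjectured that the actual variance reaches its target without strong convexity. Our proof confirms this under the same moment condition.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $B_a+B_b=\mathscr O(n)$ and $\tau_n/n\to0$ in probability. With the rates (4.2), and with no condition on $(\alpha_k)$,*

$$n\operatorname{Var}(\mu(n))\to F^*-\mu^2.$$

## 5. Concluding remarks

The lack of joint convexity enters the finite-budget analysis only through $w$. On compact domains its effect is bounded by the averaged distance of $\theta_l$ from $\theta^*$. The fourth root in Theorem 4.1 (iii) arises in passing from the mean square of this distance to its mean, and we do not claim that it is optimal. The infinite-budget results [6, Theorems 4.2 and 4.3] are separate statements and are not treated here.

## Appendix A. Proofs

The following lemma is the classical descent estimate [9,12], started at a stopping time. Its second case is needed only for large learning rates, which the argument in [6] does not cover.

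**Lemma A.1.** *Let $(C_l)$ be non-increasing compact convex sets containing $x^*$. Let $x_0\in C_0$ be fixed, and let*

$$x_{l+1}=\Pi_{C_{l+1}}[x_l-\eta Y_{l+1}]$$

*with $\eta>0$ and $(Y_l)$ adapted. Put $D:=\operatorname{diam}(C_{\tau_n})$. Let $a,K\ge0$ be $\mathscr F_{\tau_n}$-measurable, with $aD\le2K$ and $\mathbb E[K^2M]<\infty$. Suppose that $\mathbb E_lY_{l+1}=b_l$ and $\mathbb E_l\|Y_{l+1}\|^2\le K^2$ whenever $\tau_n\le l<n$. Then*

$$y_l:=\langle b_l,x_l-x^*\rangle-\frac a2\|x_l-x^*\|^2$$

*satisfies*

$$\mathscr A[y_l]\le\frac1{2n}\,\mathbb E\Big[\big(\tfrac1\eta-a\big)D^2h_M+\eta K^2M+\big(a-\tfrac1\eta\big)^+D^2\big(h_M-\tfrac M4\big)^+\Big]. \tag{A.1}$$

**Proof.** Put $r_l:=\|x_l-x^*\|$. We work on the event $\{\tau_n=m\}$, on which $a$, $K$ and $D$ are known at time $m$.

Suppose that $a\eta\le1$. The projection is nonexpansive and fixes $x^*$. Expanding $\|x_l-\eta Y_{l+1}-x^*\|^2$ therefore gives, for $m\le l<n$,

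$$2y_l\le\eta^{-1}\big(r_l^2-\mathbb E_lr_{l+1}^2\big)-ar_l^2+\eta K^2.$$

Apply $\mathbb E_m$, telescope, and discard the nonpositive terms with index greater than $m$. Since $r_m\le D$, we obtain for $1\le k\le n-m$

$$\frac2k\,\mathbb E_m\sum_{l=m}^{m+k-1}y_l\le\big(\tfrac1\eta-a\big)\frac{D^2}k+\eta K^2.$$

Suppose instead that $a\eta>1$. Then $\eta K^2/a\ge K^2/a^2\ge D^2/4$. Since $\|b_l\|\le K$,

$$2y_l\le2Kr_l-ar_l^2\le\frac{K^2}a=\eta K^2-\big(a-\tfrac1\eta\big)\frac{\eta K^2}a\le\big(\tfrac1\eta-a\big)\frac{D^2}4+\eta K^2.$$

So the preceding bound holds with $1/4$ in place of $1/k$.

In either case, the sum of the bounds over $k=1,\dots,M$ is at most the bracket in (A.1). Divide by $2n$ and take expectations. ∎

**Proof of Theorem 4.1.** By (2.2), Lemma A.1 can be applied to the two searches with

$$(x_l,b_l,\eta,a,K)=\big(\theta_l,\nabla V(\theta_l),\gamma,\alpha_{\tau_n},L\big)\quad\text{and}\quad\big(\xi_l,\nabla_\xi W(\theta_l,\xi_l),\epsilon,\tfrac16,J\big),$$

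once we have checked that $aD\le2K$.

For the second search, fix $\theta\in\mathscr T_{\tau_n}$ and $\xi,\xi'\in\mathscr X_{\tau_n}$. By (2.3), $(\xi-\xi')/6$ is the difference of two gradients of norm at most $J$. Hence $D_b/6\le2J$.

For the first search, fix $\theta\in\mathscr T_{\tau_n}$. Put $e:=\theta-\theta^*$ and $\psi(t):=V(\theta^*+te)-V(\theta^*)\ge0$. On $(0,1]$, inequality (4.1) says that $(\psi(t)/t)'\ge\alpha_{\tau_n}\|e\|^2/2$. Integrating gives $\psi(1)\ge\alpha_{\tau_n}\|e\|^2/2$. Then (4.1) gives $\alpha_{\tau_n}\|e\|^2\le\psi'(1)\le L\|e\|$, and so $\alpha_{\tau_n}D_a\le2L$.

**(i)** Insert (1.1) into $\mathscr E$, and apply Jensen's inequality to its two convex terms:

$$\mathscr E\le\mathscr A\big[V(\theta_l)-V(\theta^*)\big]+\mathscr A\big[\tfrac1{12}\|\xi_l-\xi^*\|^2\big]+\Upsilon_d. \tag{A.2}$$

For $l\ge\tau_n$, relations (4.1) and (2.3) give

$$V(\theta_l)-V(\theta^*)\le\langle\nabla V(\theta_l),\theta_l-\theta^*\rangle-\tfrac12\alpha_{\tau_n}\|\theta_l-\theta^*\|^2,$$

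$$\tfrac1{12}\|\xi_l-\xi^*\|^2=\langle\nabla_\xi W(\theta_l,\xi_l),\xi_l-\xi^*\rangle-\tfrac1{12}\|\xi_l-\xi^*\|^2+\langle\xi^*-\xi_l,w(\theta_l)\rangle.$$

By Lemma A.1, the two averages in (A.2) are at most $\Upsilon_a+\Delta_a$ and $\Upsilon_b+\Delta_b+\Upsilon_c$, respectively. With (3.1), this proves (4.3).

The terms $\Upsilon_a,\Upsilon_b$ differ from $\Gamma_a,\Gamma_b$ by constants that do not depend on the rates. By the arithmetic–geometric mean inequality, $\Gamma_a$ and $\Gamma_b$ are minimized exactly at (4.2), where

$$\Gamma_i=\frac{\sqrt{A_iB_i}}n\qquad(i=a,b). \tag{A.3}$$

Since $A_i=\mathscr O(\ln n)$, this minimum is $\mathscr O(\sqrt{\ln(n)/n})$ whenever $B_i=\mathscr O(n)$.

**(ii)** Now $F(\theta,0)=V(\theta)$. Formula (3.1) holds with $V(\theta^*)$ in place of $F^*$, and only the first term of (A.2) is present. This proves the inequality, and the minimizer was found in (i).

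In the notation of Lemma A.1, we have $M\ge h_M$ and $D^2/\eta+\eta K^2\ge2KD\ge aD^2$. Together with the definition of $\Delta_i$, this gives

$$0\le\Upsilon_i\le\Upsilon_i+\Delta_i\le\Gamma_i\qquad(i=a,b). \tag{A.4}$$

The rate follows from (A.3).

**(iii)** Put $\rho_l:=\langle\nabla V(\theta_l),\theta_l-\theta^*\rangle\ge0$. Lemma A.1 with $a=0$ gives

$$\mathscr A[\rho_l]\le\Gamma_a. \tag{A.5}$$

Since $0\in\mathscr X_0$, both $\|\xi^*-\xi_l\|$ and $\|\bar\xi_k\|$ are at most $\operatorname{diam}(\mathscr X_0)$. By (2.3) and the triangle inequality,

$$|\Upsilon_c|+|\Upsilon_d|\le2c_0\operatorname{diam}(\mathscr X_0)\,\mathscr A\big[\|\theta_l-\theta^*\|\big]. \tag{A.6}$$

Choose $\kappa$ with $\alpha_\kappa>0$. For $l\ge\kappa$, inequality (4.1) gives $\|\theta_l-\theta^*\|^2\le2\rho_l/\alpha_\kappa$. The indices $l<\kappa$ have total $\mathscr A$-mass at most $\kappa h_n/n$. Hence, by the Cauchy–Schwarz inequality and (A.5),

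$$\mathscr A\big[\|\theta_l-\theta^*\|\big]^2\le\mathscr A\big[\|\theta_l-\theta^*\|^2\big]\le\frac{2\Gamma_a}{\alpha_\kappa}+\kappa\operatorname{diam}^2(\mathscr T_0)\frac{h_n}n.$$

Combining this with (A.4) and (A.6) proves (4.4). The right-hand side of (4.4) is strictly increasing in $\Gamma_a$ and in $\Gamma_b$, so its unique minimizer is (4.2). The rate follows from (A.3). ∎

**Proof of Corollary 4.2.** The first two terms of (1.1) are nonnegative. Together with the proof of (i) and (A.4), this gives

$$\Upsilon_d\le\mathscr E\le\Gamma_a+\Gamma_b+\Upsilon_c+\Upsilon_d.$$

Fix $\delta>0$. The continuous function $V$ has $\theta^*$ as its only minimizer on the compact set $\mathscr T_0$. Hence there is $C_\delta<\infty$ such that

$$\|\theta-\theta^*\|\le\delta+C_\delta\big(V(\theta)-V(\theta^*)\big)\qquad\text{on }\mathscr T_0.$$

Since $V(\theta_l)-V(\theta^*)\le\rho_l$, inequality (A.5) yields $\mathscr A[\|\theta_l-\theta^*\|]\le\delta+C_\delta\Gamma_a$. By (A.3), $\Gamma_a$ and $\Gamma_b$ tend to zero. As $\delta$ is arbitrary, (A.6) shows that $\Upsilon_c,\Upsilon_d\to0$, and so $\mathscr E\to0$. Finally, $\mathbb E[\tau_n]/n\to0$ by bounded convergence, and (3.1) completes the proof. ∎

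## Appendix B. Technical notes

One example shows that both qualifications in Theorem 4.1 (i) are necessary. Neither note is used in Appendix A.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Take $d=1$ and

$$\Psi(u)=\operatorname{sgn}(u-\tfrac12),\qquad g(z;\theta)=\phi(z-\theta),\qquad G(z;\theta)=\Phi(z-\theta).$$

Let $\theta_0=0$, $\lambda_k\equiv0$, $\tau_n=0$, $\mathscr T_k\equiv[-\delta,\delta]$ and $\mathscr X_k\equiv[-6,0]$, with $\delta>0$. Then $\mu=0$, $V(\theta)=e^{\theta^2}$, and

$$W_0(\theta)=\int_0^\infty\big(\Phi(z-\theta)-\Phi(-z-\theta)\big)\phi(z)\,dz.$$

This function is even and strictly decreasing in $|\theta|$, with $W_0(0)=1/4$. Hence $\theta^*=0$, $\xi^*=-3$ and $F^*=1/4$. The stochastic gradients at $\theta=0$ are

$$\nabla_\theta N(u;0,0)=-\Phi^{-1}(u),\qquad \nabla_\xi S(u;0,\xi,0)=|2u-1|+\xi/6.$$

### B.1. The correction cannot be omitted

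Take $n=1$ and the rates (4.2). Then $\mu(1)=\Psi(U_1)$ has variance $1$. Also $\Upsilon_c=\Upsilon_d=0$, because $\theta_0=\theta^*$.

As $\delta\downarrow0$, we have $L^2\to1$ and

$$J^2\to\max_{-6\le\xi\le0}\mathbb E\big(|2U-1|+\xi/6\big)^2=\tfrac13.$$

By (A.3) and (A.4), $0\le\Upsilon_a\le2\delta L\to0$ and $\Upsilon_b=6J-3\to2\sqrt3-3$. Without $\Delta$, the right-hand side of (4.3) therefore tends to

$$\tfrac14+2\sqrt3-3<0.72.$$

Thus [6, (4.6)] fails for small $\delta$, even at the recommended rates.

### B.2. The residuals depend on the learning rates

Take $n=2$ and any $\delta>0$. The first iterates are

$$\theta_1=\Pi_{[-\delta,\delta]}\big[\gamma\Phi^{-1}(U_1)\big],\qquad \xi_1=-\min\{6,\epsilon|2U_1-1|\}.$$

The definitions give

$$\Upsilon_c+\Upsilon_d=\tfrac14\,\mathbb E\big[\xi^*w(\theta_1)\big]+\tfrac14\,\mathbb E\big[\xi_1\big(w(\theta_1/2)-w(\theta_1)\big)\big].$$

Here $\theta_1$ does not depend on $\epsilon$, and $w(\theta_1/2)>w(\theta_1)$ almost surely. By dominated convergence, for every $\epsilon>0$,

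$$\partial_\epsilon(\Upsilon_c+\Upsilon_d)=-\tfrac14\,\mathbb E\Big[|2U_1-1|\,\mathbb 1\big(\epsilon|2U_1-1|<6\big)\big(w(\theta_1/2)-w(\theta_1)\big)\Big]<0.$$

At $\epsilon(2)$, the derivative of $\Upsilon_a+\Upsilon_b$ in $\epsilon$ is zero. Hence (4.2) does not minimize $\Upsilon$ when the residuals are allowed to vary with the rates.
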